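# On the optimality of the design phase in a linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the design phase of an observational study, a researcher discards units without looking at outcomes and then runs an unweighted regression. We determine how much she can lose by this restriction, for every bounded integral probability metric and every covariate distribution. Suppose that some estimator of a constant effect supports conditional normal inference with variance $V/n$ under misspecification of degree $n^{a-1/2}$. Then the design phase does so with variance at most $2V/n$ under misspecification of degree $n^{a-1/2}/(\log n)^a$. Neither the factor two nor the logarithm can be improved. If the competing estimator is valid for the effect on the treated under unrestricted heterogeneity, the logarithm disappears. Behind these results is a finite-sample comparison: any imbalance $\varepsilon$ that signed weights of variance $O(1/N)$ attain with $N$ units is attained, up to a constant, by discarding from $O(N\log(1/\varepsilon))$ units. No smoothness, overlap or dimension condition is imposed.

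> "For objective causal inference, design trumps analysis."
> —Donald Rubin (title of Rubin, 2008)

## 1 Introduction

Imbens and Rubin (2015) advise researchers to select a balanced subsample before analyzing outcomes. Choi (2025) gives this advice a formal basis. The bias of a regression within a subsample is at most the degree of misspecification times the imbalance of the subsample, for several dual ways of measuring the two.

That bound leaves open whether a well-balanced subsample exists. It also leaves open whether discarding units is a good use of the data. A researcher could instead use real-valued weights, negative weights, or a nonlinear method that reads the outcomes. Choi suggests searching for the largest subsample that meets a balance target, and defers the resulting trade-off between efficiency and robustness to future work.

This paper shows that, at root-$n$ precision, that search is nearly as good as any method. We fix a class $\mathcal H$ of possible misspecifications and a population, and compare the design phase with a competitor tailored to both.

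Section 3 compares subsamples with weights. Suppose that weights on $N$ units have variance $V/N$ and imbalance $\varepsilon$. Proposition 2 shows that a sample of $n\ge CN\log(2/\varepsilon)$ units then contains about $n/V$ treated and $n/V$ untreated units whose imbalance is at most $C\varepsilon$. The constant depends on neither the class nor the population. Rounding the weights one at a time would not give this, since $\varepsilon$ may be far smaller than $1/n$, the order of a single unit's contribution.

Section 4 extends the comparison to all estimators. Proposition 3 bounds the price of the design phase by a factor of two in variance and a logarithmic factor in robustness. It also shows that no robustness is lost against estimators of the effect on the treated. Example 1 and Proposition 4 show that both prices are sometimes paid in full. Section 5 applies the bounds to index models.

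### 1.1 Related literature

Selecting a subsample by size and balance is the idea behind cardinality matching (Zubizarreta, Paredes and Rosenbaum, 2014) and the matching frontier (King, Lucas and Nielsen, 2017). Kallus (2020) treats matching and weighting as the minimization of a dual norm over different sets of weights.

Existing root-$n$ guarantees concern particular methods and function classes. Wang and Zubizarreta (2019) analyze matching for balance, focusing on matching with replacement, under smooth propensity and outcome models. Jin (2026) shows that optimal pair matching leaves negligible imbalance over smooth functions with at most three controls, and can fail with four. Cytrynbaum (2026) obtains limits on balance in experiments, where treatment is chosen by the researcher. To our knowledge, subsample selection has not previously been compared with all estimators for a general class.

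The reduction from arbitrary to linear estimators in Lemma 3 is the argument of Donoho (1994), brought to treatment effects by Armstrong and Kolesár (2021). Our contribution is the further step from linear estimators to subsamples.

That step draws on discrepancy theory. Proposition 1 adapts the pigeonhole method of Beck (1981) and Spencer (1985), which subtracts two distant sign vectors with similar sums. Here one of the two must be the observed treatment vector. Mendelson (2011) relates the discrepancy of random samples to entropy and shattering when signs are free. Smirnov and Vershynin (2025) and Lei (2026) study the deletion of points from two samples, for the class of boxes.

We use two substantial results, due to Artstein, Milman and Szarek (2004) and Mendelson and Vershynin (2003), which are stated in the appendix. Our use of coordinate projections is in the spirit of Rudelson and Vershynin (2006). The removal of the logarithm is modeled on Carl's (1981) inequality between entropy numbers and widths. The main new tool is Lemma 2, which shows that the units on which a weighting rule relies cannot be shattered in large numbers.

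## 2 Framework

We observe $(Y_i,X_i,D_i)$ for $i\in\mathcal S=\{1,\dots,n\}$. The pairs $(X_i,D_i)$ are i.i.d. with law $G$, and together form the design $\mathcal D$. The controls $X_i$ take values in any measurable space, and $D_i\in\{0,1\}$ is nondegenerate. Write
$$e(x)=\Pr[D=1\mid X=x],\qquad e_i=e(X_i),\qquad q_i=\min\{e_i,1-e_i\},\qquad \kappa=\mathbf E[q_i].$$
A *state* is a conditional mean function $f(x,d)=\mathbf E[Y\mid X=x,D=d]$. We write $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** *$\mathcal H$ is a convex class of measurable functions bounded by one, with $\mathcal H=-\mathcal H$. It has a countable subclass that is dense in the topology of pointwise convergence.*

The last condition only ensures measurability. The states with misspecification of degree at most $M$ are
$$\mathcal M(M)=\{f: f(\cdot,0)\in\mathbb R+M\mathcal H\},$$
with $f(\cdot,1)$ unrestricted. Let $\mathcal M_c(M)$ consist of those for which $f(\cdot,1)-f(\cdot,0)$ is constant.

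Let $\mathcal S^*\subseteq\mathcal S$ be a subsample that is determined by $\mathcal D$ and contains both statuses. Let $\mathbb G^{*d}$ be the empirical distribution of the controls among its units with $D_i=d$. Its imbalance and its parameter are
$$c(\mathcal S^*)=\sup_{h\in\mathcal H}\Big|\int h\,\mathrm d(\mathbb G^{*1}-\mathbb G^{*0})\Big|,\qquad \tau^*=\int\big(f(x,1)-f(x,0)\big)\,\mathbb G^{*1}(\mathrm dx).$$
Write $\tau$ for the parameter of the full sample. Up to scale, $c$ includes the Kolmogorov–Smirnov and total variation distances, the Wasserstein distance on a bounded set, and the discrepancy induced by any bounded kernel.

Let $\hat\beta^*$ be the coefficient on $D_i$ in the regression of $Y_i$ on $(1,D_i)$ within $\mathcal S^*$. Further covariates are discussed in Section 4.1. The conditional bias of $\hat\beta^*$ is $\int f(x,0)\,(\mathbb G^{*1}-\mathbb G^{*0})(\mathrm dx)$, a case of Choi's Proposition 1. Hence
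$$\sup_{f\in\mathcal M(M)}\big|\mathbf E_f[\hat\beta^*\mid\mathcal D]-\tau^*\big|=M\,c(\mathcal S^*).\tag{1}$$

A *$k$-subsample* has $k$ treated and $k$ untreated units. We take the design phase to be the selection of a minimizer in
$$c_n(k)=\min\{c(\mathcal S^*):\mathcal S^*\text{ is a }k'\text{-subsample for some }k'\ge k\},\tag{2}$$
where $\min\emptyset=\infty$. Given $k$, this uses neither outcomes nor propensity scores.

For a vector of weights $w$, let $\|w\|_{\mathcal H}=\sup_{h\in\mathcal H}|\sum_iw_ih(X_i)|$. A *$(V,\varepsilon)$-rule of size $N$* is a measurable map from designs of $N$ units to weights $w\in\mathbb R^N$ that always satisfies
$$N\|w\|^2\le V,\qquad \|w\|_{\mathcal H}\le\varepsilon .$$
The weights may have any signs, and the rule may return zero on unfavorable designs.

**Example 1.** Let $X$ be uniform on $\{0,1\}$, with $e(0)=p<1/2$ and $e(1)=1-p$. Let $\mathcal H$ contain all functions bounded by one. The regression of $Y$ on $(1,D,X)$ applies weights with zero imbalance to the outcomes. With errors of unit variance, its variance is asymptotically $V/n$, where $V=1/(p(1-p))$. ∎

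## 3 Imbalance bounds

Assumption 1 is maintained for every class below. We give three bounds on the attainable imbalance, each derived from the preceding one.

### 3.1 Entropy bound

The *trace* of $\mathcal H$ on $A\subseteq\mathcal S$ is $\{(h(X_i))_{i\in A}:h\in\mathcal H\}\subseteq\mathbb R^A$. The first bound allows several classes at once, since different readers may fear different misspecifications.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Fix $X_1,\dots,X_n$, a set $A\subseteq\mathcal S$, and $\delta\in(0,1)$. For each of finitely many classes $\mathcal H_j$, suppose that its trace on $A$ is covered by $\exp(H_j)$ Euclidean balls of radius $\varepsilon_j\sqrt n$. Then, with conditional probability at least*
$$1-(n+2)\exp\Big(C_0\sum_jH_j-\delta^2n/2\Big),$$
*there is a $k$-subsample $\mathcal S^*\subseteq A$ whose imbalances $c_j$ for these classes satisfy*
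$$k\ge\sum_{i\in A}q_i-2\delta n,\qquad k\,c_j(\mathcal S^*)\le C_0n\varepsilon_j\quad\text{for all }j.$$

Nothing is asserted when the lower bound on $k$ is not positive.

The proof first thins the sample so that treatment is a fair coin. It then finds a second treatment vector that has almost the same imbalances as the observed one but disagrees with it on most units. The units on which the two disagree form a balanced subsample.

### 3.2 Shattering bound

A set $J\subseteq\mathcal S$ is *$r$-shattered* if the trace of $\mathcal H$ on $J$ contains $[-r,r]^J$. A misspecification can then move the untreated means of these units separately, each by up to $r$. Let $v_A(r)$ be the largest size of an $r$-shattered subset of $A$.

**Corollary 1.** *For $\gamma\in(0,1]$, $K\ge1$ and $\delta\in(0,1)$, there is $C=C(\gamma,K,\delta)$ with the following property. Fix $X_1,\dots,X_n$ and $A$. Suppose that, for some $\nu\ge0$ and $\varepsilon\in(0,1]$,*
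$$v_A(r)\le\nu+Kn(\varepsilon/r)^\gamma\ \text{ for all }r\ge\varepsilon,\qquad n\ge C\big(1+\nu\log(2/\varepsilon)\big).\tag{3}$$
*Then, with conditional probability at least $1-\delta$, some $k$-subsample has $k\ge\sum_{i\in A}q_i-\delta n$ and $k\,c(\mathcal S^*)\le Cn\varepsilon$.*

### 3.3 Weighting bound

The third bound makes no assumption on the complexity of $\mathcal H$. It requires only that good weights exist.

**Proposition 2.** *For $V>0$ and $\delta\in(0,1)$, there is $C=C(V,\delta)$ with the following property. Suppose that a $(V,\varepsilon)$-rule of size $N$, with $\varepsilon\in(0,1]$, satisfies*
$$\mathbf E\Big[\sum_{i=1}^Nw_i(D_i-e_i)\Big]\ge1.\tag{4}$$
*Then, for every $n\ge CN\log(2/\varepsilon)$,*
$$\Pr\big[c_n\big((1-\delta)n/V\big)\le C\varepsilon\big]\ge1-\delta .$$

Condition (4) is a version of the usual normalization $\sum_iw_iD_i=1$ that counts only the variation in treatment given the controls. Lemma 3 shows that the two agree asymptotically under Assumption 3 below.

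The logarithm affects only the imbalance. With errors of unit variance, the selected subsample gives variance at most $2V/((1-\delta)n)$.

## 4 Optimality of design phase

### 4.1 Comparison with arbitrary estimators

**Assumption 2.** *$Y_i=f(X_i,D_i)+U_i$, where the $U_i$ are i.i.d. standard normal and independent of $\mathcal D$.*

**Assumption 3.** *The propensity score lies in the $L^2$ closure of the linear span of $\mathcal H$ and the constants.*

Assumption 2 favors the competitor, which needs to work only under one known error distribution.

Assumption 3 holds for every $G$ whenever $c$ is a metric on distributions. Indeed, a nonzero function orthogonal to that span would yield, through its positive and negative parts, two distinct distributions at distance zero. Some such condition is needed. If $\mathcal H$ contains only linear functions, regression can extrapolate between groups that no subsample could balance.

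Call an estimator $T_n$ of a target $\tau_n$ *$V$-regular* over a set of states $\mathcal M_n$ if there is a function $s_n>0$ of the design such that $ns_n^2\le V+o_p(1)$ and
$$\sup_{f\in\mathcal M_n}\sup_{z\in\mathbb R}\Big|\Pr\nolimits_f\big[(T_n-\tau_n)/s_n\le z\mid\mathcal D\big]-\Phi(z)\Big|\to_p0 .$$
This says that the usual confidence interval is uniformly valid, conditionally on the design. The estimator may be nonlinear and may use knowledge of $G$ and $\mathcal H$.

We now state the main result.

**Proposition 3.** *Suppose that Assumptions 1–3 hold. Let $a>0$ and $M_n=n^{a-1/2}$.*

*(i) Suppose that some estimator of the constant effect is $V$-regular over $\mathcal M_c(M_n)$. Then there are numbers $k_n$ with*
$$k_n/n\to1/V,\qquad c_n(k_n)=o_p\big((n/\log n)^{-a}\big).$$
*In the subsample selected by (2), $\hat\beta^*$ is $2V$-regular for $\tau^*$ over $\mathcal M\big(M_n/(\log n)^a\big)$.*

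*(ii) Suppose that some estimator of $\tau$ is $V$-regular over $\mathcal M(M_n)$. Then $\kappa\ge1/V$, and there are numbers $k_n$ with*
$$k_n/n\to\kappa,\qquad c_n(k_n)=o_p(n^{-a}).$$
*In the subsample selected by (2), $\hat\beta^*$ is $(2/\kappa)$-regular for $\tau^*$ over the same set $\mathcal M(M_n)$.*

All weighted average effects coincide when the effect is constant. Part (i) therefore covers competitors that adjust their own estimand, for example by trimming or by overlap weighting.

For $a=1/2$, part (ii) concerns a fixed class. If any estimator of the effect on the treated is regular over that class, then so is the difference in means after the design phase, for the effect on the retained treated units.

When $c$ is a metric, the fraction $\kappa$ is the largest possible. A $k$-subsample with vanishing imbalance retains equally many treated and untreated units in $\{e>1/2\}$, up to $o_p(n)$. So $k$ is at most the number of treated units in $\{e\le1/2\}$ plus the number of untreated units in $\{e>1/2\}$, up to $o_p(n)$. That sum is $\kappa n+o_p(n)$.

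Adding a fixed vector $s(X)$ of covariates does not change the limit. Suppose that its components lie in the span of $\mathcal H$ and the constants, and that the subsample Gram matrix has eigenvalues bounded away from zero. Let $f(x,d)$ be linear in $(1,d,s(x))$ up to a remainder $h_d(x)$, with $h_0\in M\mathcal H$ and $|h_1|\le M$. By equivariance we may subtract the linear part. The fitted coefficient on $s$ is then $O_p(M+n^{-1/2})$, and the mean difference in $s$ is $O(c(\mathcal S^*))$. Adjustment moves $\hat\beta^*$ by their product, which is $o_p(n^{-1/2})$ for the degrees $M$ in the conclusions of Proposition 3.

The same arguments identify what limits robustness.

**Corollary 2.** *Under Assumptions 1–3, the following three sets of exponents $a>0$ have the same supremum, where $\sup\emptyset=0$:*

1. *those for which some estimator is $V$-regular over $\mathcal M_c(n^{a-1/2})$ for some $V<\infty$;*
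2. *those for which $c_n(\theta n)=o_p(n^{-a})$ for some $\theta>0$;*
3. *those for which there are $\theta>0$ and sets $A_n$, determined by the controls, with $\Pr[\sum_{i\in A_n}q_i\ge\theta n]\to1$ and $v_{A_n}(n^{-a})=o_p(n/\log n)$.*

### 4.2 Sharpness

**Example 1 (Cont').** Consider any subsample with $k_1$ treated units, $k_0$ untreated units and imbalance $o_p(1)$. The cells $(X,D)=(0,1)$ and $(1,0)$ each contain $np/2+o_p(n)$ units. Therefore
$$1-o_p(1)\le\mathbb G^{*1}[\{0\}]+\mathbb G^{*0}[\{1\}]\le\Big(\frac{np}2+o_p(n)\Big)\Big(\frac1{k_1}+\frac1{k_0}\Big).$$
The variance $1/k_1+1/k_0$ is thus at least $(2(1-p)V-o_p(1))/n$. As $p$ can be arbitrarily small, balanced subsamples cannot improve on the factor two in Proposition 3(i), even with unequal group sizes. ∎

The logarithm is also necessary.

**Proposition 4.** *Let $a>0$ and $g_n\to\infty$, and maintain Assumption 2. There are $G$ with $e\equiv1/2$ and $\mathcal H$ satisfying Assumptions 1 and 3 such that:*

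*(i) some estimator is $8$-regular over $\mathcal M_c(n^{a-1/2})$;*

*(ii) along a subsequence of sample sizes, for every $\theta>0$ and with probability tending to one, every subsample with at least $\theta n$ units of each status has $c(\mathcal S^*)\ge(n/\log n)^{-a}/g_n$.*

By (1), the worst-case bias of such a subsample is at least $n^{-1/2}$ under misspecification of degree $g_nM_n/(\log n)^a$. No diverging factor can therefore be gained in Proposition 3(i).

## 5 Application

In his application, Choi (2025) reports the Kolmogorov–Smirnov distance along an estimated index. Since that index depends on the outcomes, it cannot guide an outcome-free design phase. Proposition 1 shows that all indices can be balanced together instead.

Let $X\in\mathbb R^p$. Let $\mathcal H$ be the convex hull of the functions $x\mapsto\varphi(x'\zeta)$, where $\zeta\in\mathbb R^p$, $\varphi(-\infty)=0$, and $\varphi$ has total variation at most one. This class contains every logit and probit model, and $c$ is the largest Kolmogorov–Smirnov distance over all indices.

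Its traces lie in the symmetric convex hull of the indicators of half-spaces. These indicators have empirical $L^2$ covering numbers $O(\varepsilon^{-2p})$, by Haussler's packing lemma (Matoušek, 1999, Chapter 5). The hull therefore has entropy $O(\varepsilon^{-2p/(p+1)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). For every $G$ and every $\theta\in(0,\kappa)$, Proposition 1 gives
$$c_n(\theta n)=O_p\big(n^{-1/2-1/(2p)}\big).$$
This is the classical discrepancy rate for half-spaces with freely chosen signs. It is $o_p(n^{-1/2})$ in every fixed dimension, although the gain is slow when $p$ is large.

The same subsample can serve finitely many other readers. If $X\in[0,1]^p$, a Hölder ball of order $\alpha$ has entropy $O(\varepsilon^{-p/\alpha})$ (ibid., Theorem 2.7.1). It can therefore be balanced to order $n^{-\alpha/p}$ at the same time.

## 6 Conclusion

Whenever regular conditional inference is possible, a balanced subsample comes close to the best method. It costs at most a factor of two in variance and a logarithmic factor in the tolerated misspecification, and both bounds are sharp. The results concern root-$n$ precision and the effect on the retained units. They establish the value of program (2), and do not provide a fast algorithm for solving it.

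## Appendix A: Proofs

Let $\mathcal N(Q,Q')$ be the least number of translates of $Q'$ that cover $Q$. Let $B_2$ and $B_\infty$ be the closed Euclidean and sup-norm unit balls, and let $Q^\circ$ be the polar of $Q$.

### A.1 Proof of Proposition 1

Artstein, Milman and Szarek (2004) show that there is an absolute constant $C$ such that, in every dimension and for every symmetric convex body $Q$,
$$\mathcal N(B_2,CQ^\circ)\le\mathcal N(Q,B_2)^C .$$

Let $T_j$ be the closure of the trace of $\mathcal H_j$ on $A$. Take $Q=(T_j+\varepsilon_j\sqrt nB_2)/(2\varepsilon_j\sqrt n)$. Then $\mathcal N(Q,B_2)\le\exp(H_j)$ and $Q^\circ\subseteq2\varepsilon_j\sqrt n\,T_j^\circ$. So $\sqrt nB_2$ is covered by $\exp(CH_j)$ translates of $2Cn\varepsilon_jT_j^\circ$.

Intersect these covers, and split further by the sum of the coordinates. For any $F\subseteq A$, this partitions $\{\pm1\}^F$, padded with zeros, into at most $(n+1)\exp(C\sum_jH_j)$ cells. Two vectors in the same cell satisfy
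$$\sum_i\sigma_i=\sum_i\sigma_i',\qquad\|\sigma-\sigma'\|_{\mathcal H_j}\le4Cn\varepsilon_j\quad\text{for all }j.\tag{5}$$

Flag each $i\in A$ independently, with probability $q_i/e_i$ if it is treated and $q_i/(1-e_i)$ if it is not. Let $F$ be the flagged set. Given the controls, unit $i$ is flagged and treated with probability $q_i$, and flagged and untreated with the same probability. Hence $\sigma=(2D_i-1)_{i\in F}$ is uniform on $\{\pm1\}^F$ given $F$. By Hoeffding's inequality, $F$ contains at least $\sum_{i\in A}q_i-\delta n$ treated units, except with probability $\exp(-2\delta^2n)$.

Call a sign vector *bad* if it agrees with every member of its own cell in more than $\delta n$ coordinates. Let $\mathcal B$ be the set of bad vectors in one cell, and suppose it is nonempty. The Hamming distance to $\mathcal B$ is zero on $\mathcal B$ and exceeds $\delta n$ on $-\mathcal B$. On one of these sets it therefore deviates from its mean by at least $\delta n/2$, in a fixed direction. The two sets are equally likely, so the bounded differences inequality gives $\Pr[\sigma\in\mathcal B\mid F]\le\exp(-\delta^2n/2)$.

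Sum over cells, and put $C_0=2C$. With the stated probability, the count of flagged treated units is as above and $\sigma$ is not bad. Choose $\sigma'$ in its cell that agrees with it in at most $\delta n$ coordinates. Let
$$\mathcal S^*=\{i\in F:\sigma_i\ne\sigma_i'\}.$$
The vector $(\sigma-\sigma')/2$ equals $2D_i-1$ on $\mathcal S^*$ and zero elsewhere. By (5), $\mathcal S^*$ is a $k$-subsample with $k\,c_j(\mathcal S^*)\le C_0n\varepsilon_j$. It omits at most $\delta n$ flagged units, which gives the bound on $k$. ∎

### A.2 Proof of Corollary 1

For a symmetric convex $Q\subseteq\mathbb R^A$, let $Q_J$ be its projection on the coordinates in $J$. Let $v(Q,r)$ be the largest $|J|$ with $[-r,r]^J\subseteq Q_J$.

Mendelson and Vershynin (2003) show that there are absolute constants $C_1,c_1>0$ such that, if $Q\subseteq\rho B_\infty$ and $0<u<\rho$, then for every nonempty $J$,
$$\log\mathcal N\big(Q_J,u\sqrt{|J|}B_2\big)\le C_1v(Q,c_1u)\log(5\rho/u).\tag{6}$$
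Their definition of shattering allows arbitrary levels, which only affects $c_1$ for symmetric convex sets. To see this, take half the difference of the witnesses for the sign patterns $\sigma$ and $-\sigma$ at margin $r$. This is a point $x\in Q_J$ with $\sigma_ix_i\ge r$ for all $i$. The convex hull of these points contains $[-r,r]^J$, as one sees by comparing support functions.

**Lemma 1.** *Under the conditions of (6), for every $t>0$,*
$$\log\mathcal N(Q,tB_\infty)\le C_1v(Q,c_1u)\log(5\rho/u)+5nu/t .$$

*Proof.* Adding a coordinate segment of length $t$ to a convex set raises its volume by $t$ times the volume of its projection along that coordinate. By induction,
$$\operatorname{Vol}(Q+[0,t]^A)=\sum_{J\subseteq A}t^{|A|-|J|}\operatorname{Vol}(Q_J),$$
where $\operatorname{Vol}(Q_\emptyset)=1$.

Take a maximal subset of $Q$ with pairwise sup-norm distances greater than $t$. The corresponding translates of $[0,t]^A$ are disjoint. Hence $\mathcal N(Q,tB_\infty)\le\sum_Jt^{-|J|}\operatorname{Vol}(Q_J)$.

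A ball of radius $u\sqrt{|J|}$ in $\mathbb R^J$ has volume at most $(5u)^{|J|}$. Now use (6) and $\sum_J(5u/t)^{|J|}\le\exp(5nu/t)$. ∎

Let $T$ be the trace of $\mathcal H$ on $A$. Take $\Lambda\ge\max\{100,4/c_1^2\}$, and put $\Lambda_j=\Lambda^{2^j}$ and $t_j=\varepsilon\Lambda_j$ for $j\ge0$. Once $t_j\ge1$, a single translate of $t_jB_\infty$ covers $T$.

The part of $T$ in a translate of $t_{j+1}B_\infty$ lies in a translate of $Q=2T\cap2t_{j+1}B_\infty$, and $v(Q,r)\le v_A(r/2)$. Apply Lemma 1 with $\rho=2t_{j+1}$, $t=t_j$ and $u=\varepsilon\sqrt{\Lambda_j}$. Here $\log(5\rho/u)\le2\log\Lambda_j$.

We sum over the $j$ with $t_j<1$, for which $\sum_j\log\Lambda_j\le2\log(1/\varepsilon)$. By (3),
$$\log\mathcal N(T,\Lambda\varepsilon B_\infty)\le4C_1\nu\log(1/\varepsilon)+n\sum_{j\ge0}\Big(2C_1K(2/c_1)^\gamma\Lambda_j^{-\gamma/2}\log\Lambda_j+5\Lambda_j^{-1/2}\Big).$$
The series tends to zero as $\Lambda\to\infty$. Choose $\Lambda$, and then $C$, so that the right-hand side is at most $\delta^2n/(16C_0)$.

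Since $B_\infty\subseteq\sqrt nB_2$, Proposition 1 applies with $\Lambda\varepsilon$ and $\delta/2$. Its failure probability is at most $(n+2)\exp(-\delta^2n/16)$, which is below $\delta$ when $C$ is large. ∎

### A.3 Proof of Proposition 2

Fix a $(V,\varepsilon)$-rule of size $N$. Let $L$ be a multiple of four with $NL\le n$. Arrange the first $NL$ units in rows $R_1,\dots,R_N$ of length $L$.

Given the controls, a *resample* draws a uniform unit $I_s$ from each row $R_s$, together with a new status $D_s^\sharp\sim\text{Bernoulli}(e_{I_s})$, independently across rows. Write $\Pr^\sharp$ and $\mathbf E^\sharp$ for this law. Let $w_s$ be the weights that the rule assigns to the resample, and put $W_s=Nw_s$.

Unconditionally, a resample is an i.i.d. design of size $N$. For any bounded function $\psi$ of it,
$$\mathbf E[\mathbf E^\sharp\psi]=\mathbf E\psi,\qquad\operatorname{Var}[\mathbf E^\sharp\psi]\le\mathbf E[\psi^2]/L.\tag{7}$$
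The second claim holds because $\mathbf E^\sharp\psi$ is an average, over permutations within rows, of means of $L$ i.i.d. terms, one for each column.

For $\eta\in(0,1]$, call $i\in R_s$ *$\eta$-active* if
$$\text{(a) }\ \Pr\nolimits^\sharp\big[|W_s|\ge\eta\mid I_s=i\big]\ge\eta,\qquad\text{(b) }\ \mathbf E^\sharp\big[|W_s|\mid I_s=i\big]\le1/\eta .$$
This property depends on the controls and not on the observed statuses. The left side of (b) averages over the array to $\mathbf E^\sharp\sum_s|w_s|\le\sqrt V$. Hence
$$\text{at most a fraction }\eta\sqrt V\text{ of the array violates (b).}\tag{8}$$

**Lemma 2.** *Let $A$ be the set of $\eta$-active units. For every realization of the controls and every $r>0$,*
$$v_A(r)\le96\,\eta^{-2}(N+n\varepsilon/r).$$

*Proof.* Let $J\subseteq A$ be $r$-shattered. The controls are fixed throughout, so all random objects below take finitely many values.

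*Step 1: resamples that share their units outside $J$.* Draw *anchors* $\pi_s$ independently and uniformly from $R_s\setminus J$, omitting rows contained in $J$.

A *round* consists of $L/4$ resamples, indexed by $b$. Draw $\tilde I_{bs}$ uniformly from $R_s$, independently of each other and of the anchors. Put $I_{bs}=\tilde I_{bs}$ if this unit is in $J$, and $I_{bs}=\pi_s$ otherwise. Then draw new statuses and compute the weights $W_{bs}$. After averaging over the anchors, each of these resamples has law $\Pr^\sharp$.

For $i\in J\cap R_s$, let $y_i=\sum_bW_{bs}\mathbf 1\{I_{bs}=i\}$. Let $\mathcal Z$ be the set of units of $J$ drawn in the round, so that $y$ vanishes outside $\mathcal Z$. Let $\mathcal U=\{i\in J:|y_i|\ge\eta\}$.

If $h\in3\mathcal H$ vanishes at the anchors, then summing the imbalance bound over the $L/4$ resamples gives
$$\Big|\sum_{i\in J}y_ih(X_i)\Big|\le3n\varepsilon/4.\tag{9}$$
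Moreover,
$$\mathbf E\|y\|_1\le\frac{|J|}{4\eta},\qquad\mathbf E|\mathcal U|\ge\frac{\eta|J|}4\Big(1-\frac1L\Big)^{L/4-1}\ge\frac{3\eta|J|}{16}.\tag{10}$$
The first bound follows from (b). The second follows from (a), applied to the events that $i$ is drawn in resample $b$ and in no other. The other draws $\tilde I_{b's}$ are independent of resample $b$.

*Step 2: a second round.* Let $\mathcal H_J=\{h\in\mathcal H:|h(X_i)|\le r\text{ for }i\in J\}$, and let $Q$ be its trace on the anchors. This is a bounded symmetric convex set of dimension at most $N$.

Put $\rho=\eta^3/16$. In the norm that $Q$ induces on its span, a maximal $(\rho/3)$-separated subset of $Q$ has at most $(1+6/\rho)^N$ points, by comparison of volumes. So $Q$ can be partitioned into at most $(7/\rho)^N$ cells, with differences within a cell lying in $\rho Q$.

Because $J$ is shattered, we can fix for each $y$ a function $h_y\in\mathcal H_J$ with $h_y(X_i)=r\operatorname{sgn}(y_i)$ on $J$, where $\operatorname{sgn}(0)=0$. Let $\Gamma$ be the cell that contains its values at the anchors.

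Draw a second round, marked by primes, as a conditionally independent copy of the first given $(\pi,\Gamma)$. It has the same marginal law as the first, and $\Gamma'=\Gamma$. Thus, for some $g\in\mathcal H_J$, the function $h=h_y-h_{y'}-\rho g\in3\mathcal H$ vanishes at the anchors.

Each product $(y_i-y_i')(\operatorname{sgn}y_i-\operatorname{sgn}y_i')$ is nonnegative, and is at least $\eta$ for $i\in\mathcal U\setminus\mathcal Z'$. Applying (9) to both rounds,
$$\frac{3n\varepsilon}{2r}\ge\frac1r\sum_{i\in J}(y_i-y_i')h(X_i)\ge\eta|\mathcal U\setminus\mathcal Z'|-\rho(\|y\|_1+\|y'\|_1).\tag{11}$$

*Step 3: the rounds overlap little.* Let $\Xi=|\mathcal U\cap\mathcal Z'|-|\mathcal U|/2$. Suppose first that the rounds were independent given $\pi$ alone. Given the first round, $|\mathcal U\cap\mathcal Z'|$ would be at most $\sum_{b,s}\mathbf 1\{\tilde I'_{bs}\in\mathcal U\}$, a sum of independent indicators with mean $|\mathcal U|/4$. Since $(\exp(1)-1)/4<1/2$, we would have $\mathbf E\exp(\Xi)\le1$.

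The actual law of the pair has density $\mathbf 1\{\Gamma=\Gamma'\}/p_\pi(\Gamma)$ with respect to that independent law, where $p_\pi$ is the distribution of $\Gamma$ given $\pi$. Under the actual law, therefore, $\mathbf E[p_\pi(\Gamma)\exp(\Xi)]\le1$. Jensen's inequality gives
$$\mathbf E\,\Xi\le\mathbf E\log\big(1/p_\pi(\Gamma)\big)\le N\log(7/\rho).$$
Hence $\mathbf E|\mathcal U\setminus\mathcal Z'|\ge\mathbf E|\mathcal U|/2-N\log(7/\rho)$.

Taking expectations in (11) and using (10),
$$\frac{3n\varepsilon}{2r}\ge\frac{3\eta^2|J|}{32}-\eta N\log\frac{112}{\eta^3}-\frac{\eta^2|J|}{32}.$$
As $\eta\log(112/\eta^3)\le6$, the lemma follows. ∎

It remains to show that enough units are active. Let $L$ be the largest multiple of four with $NL\le n$, and let $\Psi=\sum_sw_s(D_s^\sharp-e_{I_s})$. Then $|\Psi|\le\sqrt V$. By (4) and (7), $\mathbf E^\sharp\Psi\ge1-\eta$ with probability at least $1-V/(\eta^2L)$.

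Split $\mathbf E^\sharp\Psi$ according to the unit drawn, and apply the Cauchy–Schwarz inequality with $\|w\|^2\le V/N$.

- Units violating (a) contribute at most $\eta+\sqrt{V\eta}$ in absolute value. The two terms correspond to $|W_s|<\eta$ and $|W_s|\ge\eta$.
- Units violating (b) contribute at most $V^{3/4}\sqrt\eta$ in absolute value, by (8).
- Active units contribute at most $\big(V\sum_{i\in A}e_i(1-e_i)/(NL)\big)^{1/2}$.

Choose $\eta=\eta(V,\delta)$ small, and then $C$ large, so that $L$ is large and $NL/n$ is close to one. Since $q_i\ge e_i(1-e_i)$, we obtain
$$\Pr\Big[\sum_{i\in A}q_i\ge(1-\delta/2)n/V\Big]\ge1-\frac V{\eta^2L}\ge1-\frac\delta2.\tag{12}$$

By Lemma 2, the first condition in (3) holds with $\gamma=1$, $K=96/\eta^2$ and $\nu=KN$. The second holds when $C$ is large. Condition (4) forces $V\ge4$, by the Cauchy–Schwarz inequality. Corollary 1, with $\delta/(2V)$ in place of $\delta$, completes the proof. ∎

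### A.4 Proof of Proposition 3

**Lemma 3.** *Under the hypothesis of either part, there are $V_n\to V$, a sequence $b_n\downarrow0$ with $b_n\ge1/n$, and $(V_n,b_nn^{-a})$-rules of size $n$ such that $\mathbf E[\sum_iw_i(D_i-e_i)]\to1$ and $\Pr[w\ne0]\to1$. Under the hypothesis of part (ii), $nw_i\ge1$ for all treated units whenever $w\ne0$.*

*Proof.* Given the design, let $\Theta$ be the set of pairs $(\mu,t)$, where $\mu\in\mathbb R^n$ is the vector of outcome means and $t$ is the target, as the state ranges over the model. This set is symmetric and convex.

Fix $b>0$. By regularity, the event $\{T_n>0\}$ has conditional probability $1/2+o_p(1)$ at the zero state. Its probability is at least $\Phi(b/\sqrt V)-o_p(1)$, uniformly over states with target $b/\sqrt n$. By the Neyman–Pearson lemma, all such states have $\|\mu\|\ge b/\sqrt V-o_p(1)$.

A diagonal argument now gives $b_n\downarrow0$, which may be taken with $b_n\ge1/n$, and $V_n\to V$ with the following property. With probability tending to one, every state with target $t_n=b_n/\sqrt n$ has $\|\mu\|\ge b_n/\sqrt{V_n}$. On that event, scaling down any state with a larger target shows that
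$$t-\sqrt{V_n/n}\,\|\mu\|\le t_n\quad\text{for all }(\mu,t)\in\Theta .$$
The left side is the minimum of $t-w'\mu$ over the compact ball $n\|w\|^2\le V_n$. By the minimax theorem and symmetry, a single $w$ in this ball satisfies $|t-w'\mu|\le t_n$ throughout $\Theta$.

The intercept and the constant effect are unrestricted, and states with zero effect are allowed. Hence
$$\sum_iw_i=0,\qquad\sum_iw_iD_i=1,\qquad\|w\|_{\mathcal H}\le t_n/M_n=b_nn^{-a}.$$
In part (ii), $f(\cdot,1)$ is unrestricted as well. After averaging the weights over units with the same $(X_i,D_i)$, every treated unit must then have weight $1/\sum_jD_j$.

Define the rule as the vector of least norm that satisfies these closed convex constraints, and as zero if there is none in the ball.

Finally, let $g\in\mathbb R+C_g\mathcal H$ for some constant $C_g$. Then
$$\Big|\mathbf E\sum_iw_ie_i\Big|\le C_gb_nn^{-a}+\sqrt{V_n}\,\|e-g\|_{L^2}.$$
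By Assumption 3, the left side tends to zero. Since $\mathbf E\sum_iw_iD_i\to1$, the lemma follows. ∎

Given the design, $\hat\beta^*$ in a $k$-subsample is normal with variance $2/k$, and its bias is bounded by (1). The claims about $\hat\beta^*$ therefore follow from those about $c_n$. Write $\varepsilon_N=b_NN^{-a}$.

*Part (i).* Fix $\delta\in(0,1)$. For large $N$, rescaling the rule of Lemma 3 gives a $((1+\delta)V,2\varepsilon_N)$-rule that satisfies (4). Let $C$ be the corresponding constant in Proposition 2, and take
$$N=\big\lfloor n/((a+1)C\log n)\big\rfloor .$$
Since $\log(1/\varepsilon_N)\le(a+1)\log n$, that proposition applies. For large $n$, with probability at least $1-\delta$,
$$c_n\Big(\frac{(1-\delta)n}{(1+\delta)V}\Big)\le2C\varepsilon_N\le\delta\,(n/\log n)^{-a}.$$
Now let $\delta$ decrease to zero slowly with $n$.

*Part (ii).* Lemma 3 and the Cauchy–Schwarz inequality give $V\,\mathbf E[e(1-e)]\ge1$. Thus $\kappa\ge1/V$.

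Fix $\delta\in(0,\kappa/4)$ and a large power of four $L_0$. Let $L$ range over the powers of four in $[L_0,\sqrt n]$. For each $L$, apply the construction of Section A.3 to the rule of size $N=\lfloor n/L\rfloor$, with $\eta=L^{-1/4}$. Let $A$ be the set of units that are active for every $L$.

We first show that $A$ carries almost all of $\sum_iq_i$. For a given $L$, let $E$ be the event that the resample receives nonzero weights. Its unconditional probability is at least $3/4$ for large $n$, uniformly in $L$. By (7), $\Pr^\sharp[E]\ge1/2$ for every $L$, except with probability $\sum_L16/L\le32/L_0$. Assume that this holds.

The rows of a resample are independent, so Bessel's inequality gives
$$\sum_s\mathbf E^\sharp\Big[\big(\Pr\nolimits^\sharp[E\mid I_s,D_s^\sharp]-\Pr\nolimits^\sharp[E]\big)^2\Big]\le\frac14 .$$
On $E$, a treated draw has $W_s\ge1$. A unit $i\in R_s$ with $e_i\ge4\eta$ that violates (a) must therefore have $\Pr^\sharp[E\mid I_s=i,D_s^\sharp=1]<1/4$. It contributes at least $e_i/(16L)\ge\eta/(4L)$ to the sum. So there are at most $L^{5/4}$ such units.

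By (8), at most $n\sqrt{2V}L^{-1/4}$ units violate (b) when $n$ is large. Fewer than $L$ units lie outside the array. Units with $e_i<4L_0^{-1/4}$ contribute at most $4nL_0^{-1/4}$ to $\sum_iq_i$. Summing over $L$,
$$\sum_{i\notin A}q_i\le C_VnL_0^{-1/4}+O(n^{5/8}),$$
where $C_V$ depends only on $V$. For a suitable $L_0$ and large $n$, we thus have $\sum_{i\in A}q_i\ge(\kappa-\delta)n$ with probability at least $1-\delta$.

We next bound $v_A$. Put $\varepsilon=b_{\lfloor\sqrt n\rfloor}n^{-a}$, so that $\varepsilon_N\le(2L)^a\varepsilon$. For every $L$, Lemma 2 gives
$$v_A(r)\le96n\big(L^{-1/2}+2^aL^{a+1/2}\varepsilon/r\big).$$
Let $x=(r/\varepsilon)^{1/(a+1)}$. If $x\ge L_0$, take the largest available $L\le x$, which is at least $\min\{x,\sqrt n\}/4$. This yields
$$v_A(r)\le192\,n^{3/4}+96(2+2^a)\,n\,x^{-1/2}.$$
If $x<L_0$, use $v_A(r)\le n\le\sqrt{L_0}\,n\,x^{-1/2}$.

So the first condition in (3) holds with $\gamma=1/(2a+2)$, $\nu=192n^{3/4}$, and $K$ independent of $n$. The second holds for large $n$, because $\log(2/\varepsilon)=O(\log n)$. By Corollary 1, with probability at least $1-2\delta$,
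$$c_n\big((\kappa-2\delta)n\big)\le2C\varepsilon/\kappa=o(n^{-a}).$$
Again let $\delta$ decrease to zero slowly. ∎

### A.5 Proof of Corollary 2

The second set is contained in the first, by (1).

Let $a$ be in the first set, and let $0<a'<a$. Use the rescaled rule of Lemma 3 with $N=\lfloor n/\log^2n\rfloor$, and let $A_n$ be its active set for a small fixed $\eta$. As $L\to\infty$, (12) gives $\sum_{i\in A_n}q_i\ge\theta n$ with probability tending to one, for some $\theta>0$. Lemma 2 gives
$$v_{A_n}(n^{-a'})=O\big(N+n^{1+a'}N^{-a}\big)=o(n/\log n).$$
So $a'$ is in the third set.

Let $a$ be in the third set. By (6), the trace on $A_n$ is covered by $\exp(o_p(n))$ balls of radius $n^{-a}\sqrt n/c_1$. Proposition 1 with $\delta=\theta/4$ gives $c_n(\theta n/2)=O_p(n^{-a})$. So every positive $a'<a$ is in the second set. ∎

### A.6 Proof of Proposition 4

*Construction.* For an increasing sequence $n_j$, put
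$$\nu_j=\lceil jn_j/\log n_j\rceil,\qquad\lambda_j=n_j^{-a/2},\qquad\alpha_j=\nu_j^{-a}/j .$$
Choose the $n_j$ recursively, so large that $\lambda_1\le1/2$ and
$$\alpha_j\le\lambda_j/2,\quad\lambda_{j+1}\le\alpha_j/2,\quad\sum_{l<j}n_l^3\le\nu_j\le n_j,\quad g_{n_j}\ge j^{a+2}.$$

Let $X=(B,(K_j,K_j',Z_j)_{j\ge1})$ have independent uniform components, with $B\in\{0,1\}$, $K_j\in\{1,\dots,\nu_j\}$, $K_j'\in\{1,\dots,n_j^3\}$ and $Z_j\in[0,1]$. Let $D$ be an independent fair coin. With congruences taken modulo two, let $\mathcal H$ consist of the functions
$$\sum_{j\ge1}\Big(\lambda_j\mathbf 1\{B\equiv j\}\,u_j(K_j)Z_j+\alpha_j\mathbf 1\{B\not\equiv j\}\,u_j'(K_j')\Big),\qquad|u_j|,|u_j'|\le1 .$$
Assumption 1 holds because the amplitudes sum to at most one. Assumption 3 holds because $e$ is constant.

*Part (i).* Let $j$ be such that $j^{1/(2a)}\nu_j\le n<(j+1)^{1/(2a)}\nu_{j+1}$, and keep the units with $B\equiv j$. On these units, the first $j$ terms of the series lie in a known space of dimension at most $2\nu_j=o(n)$. The remaining terms are bounded in total by
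$$2\alpha_{j+1}\le2n^{-a}/\sqrt{j+1}.$$

Regress $Y$ on $D$, a constant, and that space. Since $D$ is independent of $X$, the projection of $D-1/2$ on the other regressors has expected squared norm $o(n)$. The residual of $D$ thus has squared norm $n/8+o_p(n)$.

The coefficient on $D$ is therefore conditionally normal with variance $(8+o_p(1))/n$, and its weights have $\ell^1$ norm $O_p(1)$. Its bias is $M_n\,o_p(n^{-a})=o_p(n^{-1/2})$, uniformly over $\mathcal M_c(M_n)$.

*Part (ii).* Let $n=n_j$. With probability tending to one, the sampled values of $K_j'$ are distinct. The sum of the squared sample counts of the values of $K_j$ has mean at most $2n^2/\nu_j$. With probability tending to one it is therefore at most $\sqrt j\,n^2/\nu_j$. Assume both events.

Consider a subsample with at least $\theta n$ units of each status. Each of its units has mass at least $1/n$ in absolute value under $\mathbb G^{*1}-\mathbb G^{*0}$.

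Suppose first that at least $\theta n$ of its units have $B\not\equiv j$. Choosing $u_j'$ to match their statuses gives $c(\mathcal S^*)\ge\theta\alpha_j$.

Otherwise, at least $\theta n$ of its units have $B\equiv j$. By the Cauchy–Schwarz inequality, the number $\ell$ of values of $K_j$ among them satisfies
$$\ell\ge\theta^2\nu_j/\sqrt j\ge\theta^2\sqrt j\,n/\log n .$$
For each such value, integrate $Z_j$ over the corresponding units against $\mathbb G^{*1}-\mathbb G^{*0}$. Call the results $\xi_1,\dots,\xi_\ell$. Optimizing over $u_j$ gives $c(\mathcal S^*)\ge\lambda_j\|\xi\|_1$.

Condition on the whole design except the values of $Z_j$, and fix the subsample. The $\xi$'s are then independent, with densities bounded by $n$. For large $j$,
$$\Pr\big[\|\xi\|_1\le n^{-a/3}\big]\le\frac{(2n^{1-a/3})^\ell}{\ell!}\le\Big(\frac{6n^{1-a/3}}\ell\Big)^\ell\le n^{-a\ell/4}\le\exp\big(-a\theta^2\sqrt j\,n/4\big).$$
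There are at most $2^n$ subsamples. With probability tending to one, all subsamples of this second kind therefore have $c(\mathcal S^*)\ge n^{-5a/6}\ge\theta\alpha_j$.

In both cases, for large $j$,
$$c(\mathcal S^*)\ge\theta\alpha_j\ge\theta\,2^{-a}j^{-a-1}(n/\log n)^{-a}\ge(n/\log n)^{-a}/g_n .\qquad∎$$
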